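\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Semismoothness of the Value Function]
{Semismoothness and Directional Subdifferentials of the Value Function
in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study parametric programs in Banach spaces with $C^2$ data and a closed
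convex constraint set $\Lambda$, under Robinson's constraint qualification.
When multipliers are not unique, quadratic growth gives only square-root
stability of the solutions, and their difference quotients may be unbounded.
We prove that this stability makes the value function directionally
differentiable and semismooth, under two further conditions. First, a
parabolic rescaling of the linearized constraints converges, as it does for
semialgebraic and for polyhedric constraints. Second, either the constraint
space is finite-dimensional, or the decision space is reflexive and the second
derivatives satisfy compactness and weak lower semicontinuity conditions.
Every directional subgradient then comes from a multiplier that reproduces the
directional derivative. For Hilbert decision spaces, with finitely many scalar
inequalities allowed besides $\Lambda$, we determine the sets $\Lambda$ for
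which the first condition can be omitted: they are those whose transversal
affine preimages have directionally differentiable metric projections. Without
the stability assumption, every Lipschitz function on $[0,1]$ is the value
function of a quadratic program in $\ell^2$ satisfying all the other
assumptions.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the optimal value of the parametric program
\begin{equation}\label{eq:P}
  \min_{y\in O}\ f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Lambda .
\end{equation}
Here $X,Y,Z$ are Banach spaces, $f:X\times Y\to\R$ and $P:X\times Y\to Z$ are
continuous, $\Lambda\subset Z$ is closed and convex, and $O\subset Y$ is open.
Taking $O=Y$ gives the global problem, and taking a small ball gives a local
one. We write $\Gamma(x)$, $V(x)$ and $S(x)$ for the feasible set, the optimal
value and the solution set.

In bilevel and minimax models $V$ is an ingredient of another optimization
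problem, and one needs to know which Lagrange multipliers describe it along a
given direction $\bar u$. The \emph{directional subdifferential}
$\partial V(\bar x;\bar u)$ of Ginchev and Mordukhovich \cite{GM} and Gfrerer
\cite{Gf} makes this question precise. Bai and Ye \cite{BY1,BY2,BY3} estimated
this set, and the directional derivatives of $V$, in finite dimensions. Mao and
Ye \cite{MY} took up the question in Asplund spaces. To replace compactness,
they assume that the quotients $(y_k-\bar y)/t_k$ converge in norm, where $y_k$
is optimal at $\bar x+t_ku_k$, or is $o(t_k)$-optimal there
(\emph{directional $V$-flatness}).

These assumptions leave out a basic case, namely nonunique multipliers together
with quadratic growth. Consider
\begin{equation}\label{eq:toy}
  \min\{y_2\mid x-y_1^2\le y_2,\ \ y_1^2-x\le y_2\},\qquad \bar x=0,\quad \bar u=1 .
\end{equation}
The Mangasarian--Fromovitz condition and quadratic growth hold at $\bar y=0$.
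For $x>0$ the solutions are $(\pm\sqrt x,0)$, and $V$-flatness fails. The
normalized displacements tend to directions in which both constraints have zero
derivative, so the corresponding directional normal cones exclude no
multiplier. The multipliers give the interval $[-1,1]$, whereas
$\partial V(0;1)=\{0\}$.

We show that such problems have a directional theory that needs no convergence
of difference quotients. Assume that the data are $C^2$, that Robinson's
constraint qualification holds, and that near-optimal points can be found
within $O(\|x-\bar x\|^{1/2})$ of $\bar y$. Assume also that a parabolic
rescaling of the linearized constraints converges (Definition~\ref{def:par}).
If $\dim Z=\infty$, assume finally that $Y$ is reflexive, that the second
derivative of $P$ in $y$ is compact, and that the Hessians of the Lagrangian
$L$ are weakly lower semicontinuous. Theorem~\ref{thm:main} then shows that $V$
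is directionally differentiable and \emph{semismooth} in the sense of Mifflin
\cite{Mi}, and that
\begin{equation}\label{eq:est}
  \partial V(\bar x;\bar u)\subset
  \{\nabla_xL(\bar x,\bar y,\lambda)\mid \lambda\in\M,\
  \nabla_xL(\bar x,\bar y,\lambda)\bar u=V'(\bar x;\bar u)\},
\end{equation}
where $\M$ is the multiplier set. Thus a direction selects a hyperplane section
of $\M$, which need not be a face. In \eqref{eq:toy} the estimate is exact. The
theorem covers every closed convex semialgebraic $\Lambda$, with $X$ and $Y$
arbitrary Banach spaces and no compactness assumption. It also covers pointwise
bounds in function spaces combined with finitely many nonlinear constraints,
when the Hessians are weakly lower semicontinuous.

Our second result identifies the constraint sets for which this theory holds.
Fix $\Lambda$, and consider all programs on Hilbert spaces that use $\Lambda$
and finitely many scalar inequalities, and that satisfy the assumptions above
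except the convergence of the rescaling. By Theorem~\ref{thm:char}, their value
functions are all semismooth if and only if they are all directionally
differentiable. This happens if and only if every transversal affine preimage
of $\Lambda$ has a directionally differentiable metric projection. The
square-root rate cannot be relaxed even by a logarithm, and weak lower
semicontinuity cannot be omitted (Example~\ref{ex:cantor}). With no rate at
all, every Lipschitz function on $[0,1]$ occurs as a value function
(Theorem~\ref{thm:univ}).

The square-root scaling and the associated auxiliary problem are classical. The
formula for $V'$ goes back to Gauvin and Janin \cite{GJ} for nonlinear
programs. It was extended to abstract constraints by Bonnans and Cominetti
\cite{BC} and, under second-order regularity, by Bonnans, Cominetti and Shapiro
\cite{BCS}; see \cite[Section~4.8]{BS}. We do not claim that formula in those
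settings. Semismoothness is known for minima of smooth functions over a fixed
compact set \cite{Mi} and for locally Lipschitz definable functions \cite{BDL}.
A multiplier calculus for finite-dimensional programs with definable data is
developed in \cite{BPT}. Here $f$ and $P$ are arbitrary $C^2$ mappings. To our
knowledge, the semismoothness theorem, the estimate \eqref{eq:est} in this
generality, and the characterization of $\Lambda$ are new. Our results do not
contain those of \cite{MY}, which allow Lipschitz data, nonconvex $\Lambda$ and
a weaker constraint qualification, and our proofs do not use them.

Section~2 collects the background and develops the calculus of parabolic
limits. Section~3 contains the results on the value function.

\section*{Notation}
All spaces are real. The closed unit ball of $X$ is $B_X$, and $\nabla$ is the
Fr\'echet derivative. Norm and weak convergence are written $\to$ and
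$\rightharpoonup$, and $t_k\downarrow0$ means that $0<t_k\to0$. For a closed
convex set $C$, we write $T(\cdot;C)$, $N(\cdot;C)$ and $\delta_C$ for its
tangent cone, normal cone and indicator function. In a Hilbert space, $\Pi_C$
is the metric projection onto $C$.

\section{Preliminaries}

This section fixes the first- and second-order notions that we need. It then
studies the rescaled constraints on which the main theorem rests.

\subsection{Directional subdifferentials and semismoothness}

A \emph{directional neighborhood} of $\bar x$ in a direction $\bar u\neq0$ is a
set of the form
\[
  \mathcal V=\{\bar x\}\cup\Big\{\bar x+z\ \Big|\ 0<\|z\|\le\varepsilon,\
  \Big\|\frac z{\|z\|}-\frac{\bar u}{\|\bar u\|}\Big\|\le\delta\Big\},
  \qquad \varepsilon,\delta>0 .
\]
For $\bar u=0$ it is a ball around $\bar x$. For a function $\varphi$ on $X$,
we write $x^*\in\widehat\partial_\varepsilon\varphi(x)$ if
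\[
  \liminf_{x'\to x}
  \frac{\varphi(x')-\varphi(x)-\ip{x^*}{x'-x}}{\|x'-x\|}\ge-\varepsilon .
\]
The set $\partial\varphi(\bar x;\bar u)$ consists of the weak$^*$ limits of
sequences $x_k^*\in\widehat\partial_{\varepsilon_k}\varphi(\bar x+t_ku_k)$,
where $\varepsilon_k\downarrow0$, $t_k\downarrow0$, $u_k\to\bar u$ and
$\varphi(\bar x+t_ku_k)\to\varphi(\bar x)$. We denote the Hadamard directional
derivative by $\varphi'(\bar x;\bar u)$, and Clarke's directional derivative
and subdifferential \cite{Cl} by $\varphi^\circ$ and $\partial^c\varphi$.

\begin{definition}[cf.\ \cite{Mi}]
The function $\varphi$ is \emph{semismooth at $\bar x$ in the direction
$\bar u$} if it is Lipschitz on a directional neighborhood,
$\varphi'(\bar x;\bar u)$ exists, and
$\ip{x_k^*}{\bar u}\to\varphi'(\bar x;\bar u)$ whenever $t_k\downarrow0$,
$u_k\to\bar u$ and $x_k^*\in\partial^c\varphi(\bar x+t_ku_k)$. It is
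\emph{semismooth at $\bar x$} if this holds for every $\bar u\in X$.
\end{definition}

\subsection{Multipliers and second-order epi-derivatives}

Derivatives written without a base point are taken at $(\bar x,\bar y)$. Put
\[
  \bar z:=P(\bar x,\bar y),\qquad A:=\nabla_yP,\qquad c:=\nabla_yf,\qquad
  L(x,y,\lambda):=f(x,y)+\ip{\lambda}{P(x,y)} .
\]
Our basic assumption is the following.
\begin{itemize}
\item[(A)] $\bar y\in S(\bar x)$, the mappings $f$ and $P$ are $C^2$ near
$(\bar x,\bar y)$, and Robinson's constraint qualification
$0\in\operatorname{int}(\bar z+AY-\Lambda)$ holds.
\end{itemize}
We use two standard consequences of (A); see \cite[Theorems~2.87 and~3.9]{BS}.
First, there is $\kappa>0$ such that
\begin{align}
  \dist\big(y,\{y'\mid P(x,y')\in\Lambda\}\big)
     &\le\kappa\dist(P(x,y),\Lambda),\label{eq:rob}\\
  \dist\big(y,\{y'\mid \bar z+Ay'+z\in\Lambda\}\big)
     &\le\kappa\dist(\bar z+Ay+z,\Lambda),\label{eq:roblin}
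\end{align}
for $(x,y)$ near $(\bar x,\bar y)$ and for $(y,z)$ near $(0,0)$, respectively.
The second estimate needs only the constraint qualification. Second, the set
\[
  \M:=\{\lambda\in N(\bar z;\Lambda)\mid c+A^*\lambda=0\}
\]
is nonempty, convex and weak$^*$ compact. Hence
$\sigma(z):=\max_{\lambda\in\M}\ip{\lambda}{z}$ is Lipschitz on $Z$, and $c$
vanishes on $\ker A$.

A family of extended-real-valued functions $\phi_r$ \emph{Mosco converges} to
$\phi$ as $r\downarrow0$ if two conditions hold for every sequence
$r_k\downarrow0$ and every $h$. First,
$\liminf\phi_{r_k}(h_k)\ge\phi(h)$ whenever $h_k\rightharpoonup h$. Second,
$\phi_{r_k}(h_k)\to\phi(h)$ for some sequence $h_k\to h$, which is called a
\emph{recovery sequence}.

\begin{definition}
Let $C$ be a closed convex set containing $0$, and let $\nu\in N(0;C)$. The set
$C$ is \emph{twice epi-differentiable} at $0$ for $\nu$ if the functions
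\begin{equation}\label{eq:D}
  D_r(h):=-r^{-1}\ip{\nu}{h}+\delta_C(rh)
\end{equation}
Mosco converge as $r\downarrow0$. It is \emph{polyhedric} at $0$ for $\nu$ if
$\R_+C\cap\ker\nu$ is dense in $T(0;C)\cap\ker\nu$ \cite{Ha,Mg}.
\end{definition}

We shall need two known facts.
\begin{itemize}
\item[(F1)] In a Hilbert space, $C$ is twice epi-differentiable at $0$ for
$\nu$ if and only if $\Pi_C(\nu+ra)/r$ converges in norm as $r\downarrow0$ for
every $a$, that is, $\Pi_C$ is directionally differentiable at $\nu$
\cite{At,Do}. This quotient is the minimizer of $D_r+\frac12\|\cdot-a\|^2$.
\item[(F2)] A closed convex set given by pointwise bounds in $L^p$, with
$1<p<\infty$, or in $H_0^1$, intersected with finitely many closed half-spaces,
is polyhedric at every point for every normal vector \cite{Wa}.
\end{itemize}

\subsection{Calculus of parabolic limits}

Assume (A) throughout this subsection. A change of order $r^2$ in the parameter
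may move the solution by order $r$. This leads to the convex functions
\[
  \Theta_r(h,w):=r^{-1}\ip ch+\delta_\Lambda(\bar z+rAh+r^2w),
  \qquad (h,w)\in Y\times Z,\quad r>0 .
\]
They involve only the first derivatives of the data. Testing the constraint
with $\lambda\in\M$ gives
\begin{equation}\label{eq:low}
  \Theta_r(h,w)\ge\sigma(w).
\end{equation}

\begin{definition}\label{def:par}
The linearized constraints have a \emph{parabolic limit} $\Theta$ if, for every
$w\in Z$, the functions $\Theta_r(\cdot,w)$ Mosco converge to
$\Theta(\cdot,w)$ as $r\downarrow0$.
\end{definition}

The following lemma bounds the cost of changing $w$.

\begin{lemma}\label{lem:shift}
Let $r_k\downarrow0$, let $(h_k)$ and $(w_k)$ be bounded, and let
$w_k'-w_k\to z$. Then there are $h_k'$ with $\|h_k'-h_k\|\to0$ and
\[
  \Theta_{r_k}(h_k',w_k')\le\Theta_{r_k}(h_k,w_k)+\sigma(z)+o(1).
\]
\end{lemma}

\begin{proof}
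The function $p(z):=\inf\{\ip cv\mid Av+z\in\R_+(\Lambda-\bar z)\}$ is
sublinear, and $\sigma\le p\le\kappa\|c\|\,\|\cdot\|$ by \eqref{eq:roblin}. A
functional $\lambda\in Z^*$ lies below $p$ exactly when
$\ip{\lambda}{z'-Av}\le\ip cv$ for all $v\in Y$ and
$z'\in\R_+(\Lambda-\bar z)$, that is, when $\lambda\in\M$. So $p=\sigma$ by the
Hahn--Banach theorem.

Fix $\varepsilon>0$. Choose $v\in Y$, $\rho\ge0$ and $z_0\in\Lambda$ with
$Av+z=\rho(z_0-\bar z)$ and $\ip cv\le\sigma(z)+\varepsilon$. We need only
consider indices with $\Theta_{r_k}(h_k,w_k)<\infty$. Set
\[
  \theta_k:=\rho r_k^2,\qquad h_k'':=(1-\theta_k)h_k+r_kv,\qquad
  w_k'':=(1-\theta_k)w_k+z .
\]
For large $k$,
\[
  \bar z+r_kAh_k''+r_k^2w_k''
  =(1-\theta_k)(\bar z+r_kAh_k+r_k^2w_k)+\theta_kz_0\in\Lambda .
\]
Therefore, using \eqref{eq:low},
\[
  \Theta_{r_k}(h_k'',w_k'')=(1-\theta_k)\Theta_{r_k}(h_k,w_k)+\ip cv
  \le\Theta_{r_k}(h_k,w_k)+\sigma(z)+\varepsilon+o(1).
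\]
Since $w_k'-w_k''\to0$, estimate \eqref{eq:roblin} gives $h_k'=h_k''+o(r_k)$
with $\bar z+r_kAh_k'+r_k^2w_k'\in\Lambda$. This correction changes the value
by $o(1)$. A diagonal choice as $\varepsilon\downarrow0$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:rules}
A parabolic limit $\Theta$ is convex and has the following properties.
\begin{itemize}
\item[\rm(i)] If $r_k\downarrow0$, $h_k\rightharpoonup h$ and $w_k\to w$, then
$\liminf\Theta_{r_k}(h_k,w_k)\ge\Theta(h,w)$.
\item[\rm(ii)] $\Theta(0,0)=0$, $\Theta(h,w)\ge\sigma(w)$, and
$\Theta(h,w+z)\le\Theta(h,w)+\sigma(z)$.
\item[\rm(iii)] $\Theta(sh+n,s^2w)=s^2\Theta(h,w)$ for $s>0$ and $n\in\ker A$.
\end{itemize}
\end{proposition}

\begin{proof}
Convexity follows by taking convex combinations of recovery sequences. For (i),
apply Lemma~\ref{lem:shift} with $w_k'=w$. For (ii), use \eqref{eq:low} and
$\Theta_r(0,0)=0$, and apply Lemma~\ref{lem:shift} to a recovery sequence. For
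(iii), note that $\Theta_r(sh+n,s^2w)=s^2\Theta_{sr}(h,w)$.
\end{proof}

We now give three criteria for the limit to exist. Define
\begin{gather*}
  C:=\{y\mid\bar z+Ay\in\Lambda\},\qquad \mathcal C:=T(0;C)\cap\ker c,\\
  C_w:=\{(y,s)\in Y\times\R\mid\bar z+Ay+sw\in\Lambda\}\qquad(w\in Z).
\end{gather*}
Thus $\mathcal C$ is the critical cone. The first criterion recovers the
two-scale limit from ordinary second-order epi-derivatives.

\begin{theorem}\label{thm:par}
The parabolic limit exists in each of the following cases.
\begin{itemize}
\item[\rm(i)] Every set $C_w$ is twice epi-differentiable at $0$ for every
normal vector.
\item[\rm(ii)] $C$ is polyhedric at $0$ for $-c$. In this case
$\Theta(h,w)=\delta_{\mathcal C}(h)+\sigma(w)$.
\item[\rm(iii)] $\dim Z<\infty$ and $\Lambda$ is semialgebraic or, more
generally, definable in an o-minimal expansion of the real field.
\end{itemize}
\end{theorem}

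\begin{proof}
(i) Since $C_0=C\times\R$, the functions $\Theta_r(\cdot,0)$ Mosco converge to
some $\Theta(\cdot,0)$. Fix $w$, and let $\beta_-:=-\sigma(-w)$ and
$\beta_+:=\sigma(w)$. If $\beta_-=\beta_+$, then Lemma~\ref{lem:shift} with
$z=\pm w$ shows that $\Theta_r(\cdot,w)$ converges to
$\Theta(\cdot,0)+\beta_+$.

Suppose that $\beta_-<\beta_+$. Each $\beta\in(\beta_-,\beta_+)$ equals
$\ip\lambda w$ for some $\lambda\in\M$, so $(-c,\beta)\in N(0;C_w)$. Let
$D_r^\beta$ be the corresponding functions \eqref{eq:D}, and let $D^\beta$ be
their limit. By \eqref{eq:low},
\begin{equation}\label{eq:DT}
  D_r^\beta(h,rs)=\Theta_r(h,sw)-\beta s
  \ge\min\{\beta_+-\beta,\beta-\beta_-\}\,|s| .
\end{equation}
We claim that $\Theta_r(\cdot,w)$ converges to
\[
  \theta(h):=\sup_{\beta_-<\beta<\beta_+}\{\beta+D^\beta(h,0)\}.
\]
The lower bound along weakly convergent sequences follows from the identity in
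\eqref{eq:DT} with $s=1$.

Now let $\theta(h)<\infty$ and $r_k\downarrow0$. For each rational
$\beta\in(\beta_-,\beta_+)$, take a recovery sequence
$(h_k^\beta,r_ks_k^\beta)$ for $D^\beta$ at $(h,0)$. By \eqref{eq:DT}, the
sequence $(s_k^\beta)_k$ is bounded. Pass to a subsequence along which
$s_k^\beta\to s^\beta$ for all these $\beta$, and define along it
\[
  \phi(s):=\inf\big\{\limsup_k\Theta_{r_k}(h_k,sw)\ \big|\ h_k\to h\big\}.
\]
This function is convex. Lemma~\ref{lem:shift} and \eqref{eq:low} give
\[
  \phi(s^\beta)-\beta s^\beta\le D^\beta(h,0),\qquad
  \phi(s)\ge\sigma(sw),\qquad \phi(s+s')\le\phi(s)+\sigma(s'w).
\]
Hence $\phi$ is finite, and its conjugate $\phi^*$ has domain
$[\beta_-,\beta_+]$. Being convex and lower semicontinuous, $\phi^*$ is
continuous on this interval. Taking suprema over its rational interior points,
we get
\[
  \phi(1)=\sup_\beta\{\beta-\phi^*(\beta)\}
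  \le\sup_\beta\{\beta+\phi(s^\beta)-\beta s^\beta\}\le\theta(h).
\]
Every sequence $r_k\downarrow0$ has such a subsequence. Consequently
\[
  \limsup_{r\downarrow0}\ \inf_{\|h'-h\|\le\rho}\Theta_r(h',w)\le\theta(h)
  \qquad\text{for all }\rho>0,
\]
and a diagonal choice yields recovery sequences.

(ii) If $h\in\R_+C\cap\ker c$, then $\Theta_r(h,0)=0$ for small $r$. By density
and Lemma~\ref{lem:shift}, each $h\in\mathcal C$ is the norm limit of a
sequence with $\limsup\Theta_{r_k}(h_k,w)\le\sigma(w)$. Conversely, let
$h_k\rightharpoonup h$ with $\Theta_{r_k}(h_k,w)$ bounded above.
Lemma~\ref{lem:shift} gives $h_k'\rightharpoonup h$ with $r_kh_k'\in C$ and
$0\le\ip c{h_k'}=O(r_k)$. Thus $h\in\mathcal C$, and \eqref{eq:low} supplies
the lower bound.

(iii) Write $Y=\ker A\oplus Y_0$ with $\dim Y_0<\infty$. The value
$\Theta_r(h,w)$ depends only on the $Y_0$-component of $h$. The infimum of
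$\Theta_r(\cdot,w)$ over a Euclidean ball in $Y_0$ is a definable function of
$r$. By the monotonicity theorem \cite{vdD}, it has a limit, possibly infinite,
as $r\downarrow0$. So the lower and upper epi-limits on $Y_0$ coincide. The
projection onto $Y_0$ turns weakly convergent sequences into norm convergent
ones, which gives Mosco convergence on $Y$.
\end{proof}

\section{Subdifferentials and Semismoothness of the Value Function}

We first introduce the stability assumption and then prove the main theorem.
The last two subsections examine whether its hypotheses are needed.

\subsection{Continuity of the Value Function}

\begin{definition}[Square-Root Stability]
Problem \eqref{eq:P} is \emph{square-root stable} at $(\bar x,\bar y)$ in the
direction $\bar u$ if there are $K>0$ and a directional neighborhood
$\mathcal V$ such that
\begin{equation}\label{eq:H}
  V(x)=\inf\{f(x,y)\mid y\in\Gamma(x),\ \|y-\bar y\|\le K\|x-\bar x\|^{1/2}\}
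  \qquad(x\in\mathcal V).
\end{equation}
When no direction is named, $\mathcal V$ is a full neighborhood.
\end{definition}

This property is weaker than directional inner calmness of $S$, and it does not
require the perturbed problems to have solutions. Its main source is
\emph{quadratic growth}: for some $\gamma>0$,
\begin{equation}\label{eq:QG}
  f(\bar x,y)\ge f(\bar x,\bar y)+\gamma\|y-\bar y\|^2
  \quad\text{for $y$ near $\bar y$ with }P(\bar x,y)\in\Lambda .
\end{equation}
Recall that $V$ is \emph{restricted inf-compact} at $\bar x$ if there are
$\varepsilon>0$ and a compact set that meets $S(x)$ whenever $x$ is near
$\bar x$ and $V(x)<V(\bar x)+\varepsilon$.

\begin{proposition}\label{prop:stab}
Assume {\rm(A)}.
\begin{itemize}
\item[\rm(i)] Square-root stability in the direction $\bar u$ implies that $V$
is finite and Lipschitz on a directional neighborhood.
\item[\rm(ii)] Suppose that \eqref{eq:QG} holds. Then the problem is
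square-root stable if $O$ is a sufficiently small neighborhood of $\bar y$. The
same is true if $O=Y$, $S(\bar x)=\{\bar y\}$ and $V$ is restricted inf-compact
at $\bar x$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:rob}, there is $K_1$ with the following property. If $x,x'$ are
near $\bar x$, $y$ is near $\bar y$ and $P(x,y)\in\Lambda$, then some $y'$
satisfies $P(x',y')\in\Lambda$ and $\|y'-y\|\le K_1\|x'-x\|$. Applying this to
$\bar y$ and to the near-minimizers in \eqref{eq:H} proves (i).

For (ii), the same property gives a constant $K_2$ and points
$y_x\in\Gamma(x)$ with $\|y_x-\bar y\|\le K_1\|x-\bar x\|$ and
$f(x,y_x)\le V(\bar x)+K_2\|x-\bar x\|$. Now use it with $x'=\bar x$, together
with \eqref{eq:QG}. After enlarging $K_2$, we find a ball $O_0$ around
$\bar y$, independent of $O$, such that
\[
  f(x,y)\ge V(\bar x)+\tfrac\gamma2\|y-\bar y\|^2-K_2\|x-\bar x\|
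  \qquad(y\in\Gamma(x)\cap O_0)
\]
for $x$ near $\bar x$. So every $y\in\Gamma(x)\cap O_0$ with
$f(x,y)\le f(x,y_x)$ satisfies $\|y-\bar y\|^2\le4K_2\|x-\bar x\|/\gamma$. This
settles the case $O\subset O_0$. In the other case, choose solutions in the
given compact set. As $x\to\bar x$, their cluster points are feasible and have
value at most $V(\bar x)$. Hence these solutions converge to $\bar y$ and
eventually lie in $O_0$.
\end{proof}

\subsection{Directional Subdifferentials of the Value Function}

The next lemma associates an approximate Karush--Kuhn--Tucker triple with each
subgradient. We state it along subspaces so that it also applies to Clarke's
derivative in an arbitrary Banach space.

\begin{lemma}\label{lem:kkt}
Assume {\rm(A)} and \eqref{eq:H}. After shrinking $\mathcal V$, there is
$K_3>0$ with the following property. Let $x\in\operatorname{int}\mathcal V$,
let $E\subset X$ be a closed subspace, and let $\xi\in E^*$ and
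$\varepsilon>0$ satisfy
\begin{equation}\label{eq:sub}
  V(x+e)\ge V(x)+\ip\xi e-\varepsilon\|e\|\qquad\text{for small }e\in E .
\end{equation}
Then for every $\eta>0$ there are $x'$, $y'\in\Gamma(x')$ and
$\lambda\in N(P(x',y');\Lambda)$ with $\|\lambda\|\le K_3$ and
\begin{gather*}
  \|x'-x\|\le\eta,\qquad \|y'-\bar y\|\le K\|x-\bar x\|^{1/2}+\eta,\qquad
  f(x',y')\le V(x')+\eta,\\
  \|\nabla_yL(x',y',\lambda)\|\le\eta,\qquad
  \big\|\nabla_xL(x',y',\lambda)|_E-\xi\big\|\le\varepsilon+\eta .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\rho>0$ be small enough for \eqref{eq:sub} to hold on $\rho B_E$, and let
$0<\delta<\min\{\rho,\eta,1\}$. Choose $y_0$ admissible in \eqref{eq:H} with
$f(x,y_0)\le V(x)+\delta^2$. If $\mathcal V$ and $\rho$ are small, all points
used below lie in $X\times O$ and in a fixed neighborhood on which
\eqref{eq:rob} holds, the data are $C^2$, and $f$ has a Lipschitz constant
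$K_f$. The function
\[
  \psi(e,y):=f(x+e,y)-V(x)-\ip\xi e+\varepsilon\|e\|
\]
is nonnegative on the closed set
\[
  \{(e,y)\in E\times Y\mid\|e\|\le\rho,\ \|y-y_0\|\le\rho,\ P(x+e,y)\in\Lambda\},
\]
and $\psi(0,y_0)\le\delta^2$. Ekeland's principle gives a point $(e',y')$ of
this set with $\|e'\|+\|y'-y_0\|\le\delta$ and $\psi(e',y')\le\delta^2$, which
minimizes $\psi(e,y)+\delta(\|e-e'\|+\|y-y'\|)$ there. Put $x':=x+e'$. By
\eqref{eq:sub}, $f(x',y')\le V(x')+\delta^2$.

The minimized function is $(K_f+1)$-Lipschitz in $y$, and \eqref{eq:rob}
restores feasibility by moving $y$ alone. So $(e',y')$ becomes an unconstrained
local minimizer once we add $K_3\dist(P(x+e,y),\Lambda)$, where
$K_3:=2\kappa(K_f+1)$. The sum and chain rules of \cite{Cl} give
\[
  \lambda\in K_3\,\partial\dist(\cdot,\Lambda)(P(x',y'))
  =N(P(x',y');\Lambda)\cap K_3B_{Z^*}
\]
satisfying the last two estimates.
\end{proof}

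Set $q(h,h'):=\frac12\nabla^2_{yy}f(h,h')$ and
$Q(h,h'):=\frac12\nabla^2_{yy}P(h,h')$, and abbreviate $q(h):=q(h,h)$ and
$Q(h):=Q(h,h)$. We shall assume one of the following conditions.
\begin{itemize}
\item[(C1)] $\dim Z<\infty$.
\item[(C2)] $Y$ is reflexive, $Q(B_Y)$ is relatively compact in $Z$, and
$h\mapsto\nabla^2_{yy}L(\lambda)(h,h)$ is weakly sequentially lower
semicontinuous for each $\lambda\in\M$.
\end{itemize}
Condition (C2) is automatic if $\dim Y<\infty$. When the parabolic limit
exists, we define the auxiliary problem
\begin{equation}\label{eq:model}
  m(b):=\inf_{h\in Y}\big\{q(h)+\Theta\big(h,b+Q(h)\big)\big\},\qquad b\in Z .
\end{equation}
Proposition~\ref{prop:rules}(ii) gives
\begin{equation}\label{eq:mlip}
  m(b)\le\sigma(b),\qquad m(b+z)\le m(b)+\sigma(z).
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm(A)} and either {\rm(C1)} or {\rm(C2)}. Suppose that the linearized
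constraints have a parabolic limit and that the problem is square-root stable
at $(\bar x,\bar y)$ in the direction $\bar u$.
\begin{itemize}
\item[\rm(i)] $V$ is semismooth at $\bar x$ in the direction $\bar u$, and
$V'(\bar x;\bar u)=\nabla_xf\,\bar u+m(\nabla_xP\,\bar u)$.
\item[\rm(ii)] Every $x^*\in\partial V(\bar x;\bar u)$ equals
$\nabla_xL(\lambda)$ for some $\lambda\in\M$ with
$\nabla_xL(\lambda)\bar u=V'(\bar x;\bar u)$. Under {\rm(C2)}, $\lambda$ can be
chosen so that, in addition,
\begin{equation}\label{eq:kkt2}
  \big(-\nabla^2_{yy}L(\lambda)h,\ \lambda\big)\in
  \partial\Theta\big(h,\nabla_xP\,\bar u+Q(h)\big)
\end{equation}
for some minimizer $h$ of \eqref{eq:model} with $b=\nabla_xP\,\bar u$.
\item[\rm(iii)] If \eqref{eq:H} holds on a full neighborhood and $\nabla_xP$ is
a compact operator, then, as $x\to\bar x$,
\begin{align*}
  |V(x)-V(\bar x)-V'(\bar x;x-\bar x)|&=o(\|x-\bar x\|),\\
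  \sup_{x^*\in\partial^cV(x)}|V(x)-V(\bar x)-\ip{x^*}{x-\bar x}|&=o(\|x-\bar x\|).
\end{align*}
\end{itemize}
\end{theorem}

In \eqref{eq:kkt2}, $\partial$ is the subdifferential of convex analysis. The
idea of the proof is that stationarity becomes a subgradient inequality for the
convex functions $\Theta_r$. Such inequalities pass to Mosco limits, as in
Attouch's theorem \cite{At}. The homogeneity of $\Theta$ then yields an Euler
identity, and that identity is semismoothness.

\begin{proof}
Call $x_k=\bar x+t_ku_k$ a \emph{test sequence} if $t_k\downarrow0$, $(u_k)$ is
bounded, and
\[
  \nabla_xf\,u_k\to a,\qquad \nabla_xP\,u_k\to b
\]
for some $(a,b)\in\R\times Z$. For (i) and (ii) we also require
$u_k\to\bar u$. In all cases $x_k\in\operatorname{int}\mathcal V$ for large
$k$. A perturbation of size $O(t_k^2)$ gives another test sequence with the
same $(a,b)$.

Put $r_k:=\sqrt{t_k}$ and $\Delta_k:=(V(x_k)-V(\bar x))/t_k$. If $(h_k)$ is
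bounded and $y_k=\bar y+r_kh_k$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
  P(x_k,y_k)&=\bar z+r_kAh_k+t_kw_k,\qquad w_k=b+Q(h_k)+o(1),\\
  \frac{f(x_k,y_k)-V(\bar x)}{t_k}&=a+q(h_k)+r_k^{-1}\ip c{h_k}+o(1).
\end{aligned}
\end{equation}

\emph{Step 1: upper bound.}
Let $\Theta(h,b+Q(h))<\infty$, and let $h_k\to h$ be a recovery sequence for
this value. By \eqref{eq:taylor}, $\dist(P(x_k,y_k),\Lambda)=o(t_k)$. By
\eqref{eq:rob}, $\Gamma(x_k)$ has a point within $o(t_k)$ of $y_k$. Hence
$\limsup\Delta_k\le a+q(h)+\Theta(h,b+Q(h))$, and so
\begin{equation}\label{eq:up}
  \limsup\Delta_k\le a+m(b)<\infty .
\end{equation}

\emph{Step 2: lower bound.}
Consider any sequence such that
\begin{equation}\label{eq:near}
  y_k=\bar y+r_kh_k\in\Gamma(x_k),\quad (h_k)\text{ is bounded},\quad
  f(x_k,y_k)\le V(x_k)+o(t_k).
\end{equation}
Such sequences exist by \eqref{eq:H}. We claim that, along a subsequence,
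\[
  h_k=g_k+e_k,\qquad g_k=h+n_k,\qquad n_k\in\ker A,\qquad e_k\rightharpoonup0,
\]
and the following limits exist in the norm of $\R\times Z$:
\begin{equation}\label{eq:lims}
  (q,Q)(g_k)\to(\hat q,\hat Q),\qquad (q,Q)(g_k,e_k)\to0,\qquad
  (q,Q)(e_k)\to(d_0,d).
\end{equation}
Moreover,
\begin{equation}\label{eq:defect}
  d_0+\ip\lambda d\ge0\qquad\text{for all }\lambda\in\M .
\end{equation}
Under (C1), let $n_k$ be the component of $h_k$ in $\ker A$ with respect to a
finite-dimensional complement. Along a subsequence the other component
converges in norm to some $h$, and $(q,Q)(g_k)$ converges. Then $e_k\to0$ and
$(d_0,d)=0$. Under (C2), take $n_k=0$ and let $h$ be a weak subsequential limit
of $(h_k)$. By polarization the operator $Q(h,\cdot)$ is compact, so
$Q(h,e_k)\to0$. Relative compactness of $Q(B_Y)$ gives the last limit in
\eqref{eq:lims} along a further subsequence. Weak lower semicontinuity gives
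\eqref{eq:defect}. This proves the claim.

Set $\hat\Theta:=\Theta(h,b+\hat Q)$ and
\[
  \alpha_k:=r_k^{-1}\ip c{h_k}=\Theta_{r_k}(h_k,w_k)=\Theta_{r_k}(h+e_k,w_k).
\]
We have $w_k\to b+\hat Q+d$, and $\sigma(-d)\le d_0$ by \eqref{eq:defect}. So
Proposition~\ref{prop:rules}(i),(ii) gives
\[
  \liminf\alpha_k\ge\Theta(h,b+\hat Q+d)\ge\hat\Theta-d_0 .
\]
Since $q(h_k)\to\hat q+d_0$, it follows that
$\liminf\Delta_k\ge a+\hat q+\hat\Theta>-\infty$. On the other hand, using
$g_k$ in \eqref{eq:model} gives
\[
  m(b)\le q(g_k)+\Theta(h,b+Q(g_k))\le q(g_k)+\hat\Theta+\sigma(Q(g_k)-\hat Q),
\]
whence $m(b)\le\hat q+\hat\Theta$. Comparison with \eqref{eq:up} shows that
\begin{equation}\label{eq:equal}
  m(b)=\hat q+\hat\Theta\in\R,\qquad \alpha_k\to\hat\Theta-d_0 .
\end{equation}
The argument applies to every subsequence. Hence, along the whole test
sequence,
\begin{equation}\label{eq:der}
  \Delta_k\to a+m(b).
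\end{equation}
Under (C2) we have $g_k=h$, so \eqref{eq:equal} shows that $h$ solves
\eqref{eq:model}.

\emph{Step 3: the Euler identity.}
Suppose that, in addition to \eqref{eq:near},
\begin{equation}\label{eq:akkt}
  \lambda_k\in N(P(x_k,y_k);\Lambda),\quad \sup_k\|\lambda_k\|<\infty,\quad
  \|\nabla_yL(x_k,y_k,\lambda_k)\|=o(r_k).
\end{equation}
Work along the subsequence of Step~2, and let $\lambda$ be a weak$^*$ cluster
point of $(\lambda_k)$. Since $(x_k,y_k)\to(\bar x,\bar y)$ in norm,
$\lambda\in\M$. Write $\ell_k:=q+\ip{\lambda_k}{Q}$. The last condition in
\eqref{eq:akkt} reads
\[
  c+A^*\lambda_k+2r_k\,\ell_k(h_k,\cdot)=o(r_k)\qquad\text{in }Y^* .
\]
Let $w'\in Z$, and let $(h_k')$ be bounded with
$\Theta_{r_k}(h_k',w')<\infty$. Normality of $\lambda_k$ gives
$\ip{\lambda_k}{r_kA(h_k'-h_k)+t_k(w'-w_k)}\le0$. Combining the two relations,
we obtain
\begin{equation}\label{eq:subgr}
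  \Theta_{r_k}(h_k',w')\ge\alpha_k+\ip{\lambda_k}{w'-w_k}
  -2\ell_k(h_k,h_k'-h_k)+o(1).
\end{equation}

Fix $s>0$. Take $w':=s^2(b+\hat Q)$ and $h_k':=\tilde h_k+sn_k$, where
$\tilde h_k\to sh$ is a recovery sequence for $\Theta(sh,w')=s^2\hat\Theta$.
Then $h_k'=sg_k+o(1)$, and \eqref{eq:lims} gives
\[
  (q,Q)(h_k,h_k'-h_k)\to(s-1)(\hat q,\hat Q)-(d_0,d).
\]
In \eqref{eq:subgr}, $\lambda_k$ is now paired only with norm convergent
vectors. We may therefore pass to the limit along a subnet. With
\eqref{eq:equal} and \eqref{eq:defect}, this yields
\[
  (s^2-1)\big(\hat\Theta-\ip\lambda{b+\hat Q}\big)
  +2(s-1)\big(\hat q+\ip\lambda{\hat Q}\big)\ge d_0+\ip\lambda d\ge0 .
\]
The left-hand side vanishes at $s=1$, so its derivative vanishes there too.
This says that $\hat\Theta+\hat q=\ip\lambda b$, that is,
\begin{equation}\label{eq:euler}
  \ip\lambda b=m(b).
\end{equation}
We can start from any subsequence along which $\ip{\lambda_k}{b}$ converges.
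Hence, along the whole sequence,
\begin{equation}\label{eq:rad}
  \nabla_xL(x_k,y_k,\lambda_k)u_k\to a+m(b).
\end{equation}

Under (C2), we may instead use in \eqref{eq:subgr} a recovery sequence for an
arbitrary $(h',w')$ with $\Theta(h',w')<\infty$. Then
\[
  (q,Q)(h_k,h_k'-h_k)\to(q,Q)(h,h'-h)-(d_0,d),
\]
and the limit inequality is
\[
  \Theta(h',w')\ge\hat\Theta+\ip\lambda{w'-b-Q(h)}
  -\nabla^2_{yy}L(\lambda)(h,h'-h)+d_0+\ip\lambda d .
\]
By \eqref{eq:defect}, this proves \eqref{eq:kkt2} when $b=\nabla_xP\,\bar u$.

\emph{Step 4: limiting subgradients.}
Let $x_k^*\in\widehat\partial_{\varepsilon_k}V(x_k)$ converge weak$^*$ to
$x^*$, where $u_k\to\bar u$ and $\varepsilon_k\downarrow0$. Apply
Lemma~\ref{lem:kkt} with $E=X$, $\xi=x_k^*$, $\varepsilon=2\varepsilon_k$ and
$\eta=t_k^2$. It gives a test sequence $(x_k')$ and pairs $(y_k,\lambda_k)$
that satisfy \eqref{eq:near} and \eqref{eq:akkt} at $x_k'$, with
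$\|x_k^*-\nabla_xL(x_k',y_k,\lambda_k)\|\to0$. Thus $x^*=\nabla_xL(\lambda)$
for the cluster point $\lambda$ of Step~3. Together with \eqref{eq:der} and
\eqref{eq:euler}, this proves (ii).

\emph{Step 5: Clarke subgradients.}
Let $(x_k)$ be a test sequence and let $x_k^*\in\partial^cV(x_k)$. We claim
that
\begin{equation}\label{eq:clarke}
  \ip{x_k^*}{u_k}\to a+m(b).
\end{equation}
Fix a sign and put $v_k:=\pm u_k$. By Proposition~\ref{prop:stab}(i), $V$ is
Lipschitz near $x_k$. On a short segment, its increment is the integral of its
derivative along the segment. So the definition of $V^\circ$ provides a point
within $t_k^2$ of $x_k$ at which $V$ has a two-sided derivative along $v_k$
that is at least $V^\circ(x_k;v_k)-1/k$. Apply Lemma~\ref{lem:kkt} at this
point, with $E=\R v_k$, with $\xi$ given by that derivative, and with
$\varepsilon=1/k$ and $\eta=t_k^2$. We get
\[
  \ip{x_k^*}{v_k}\le V^\circ(x_k;v_k)\le\nabla_xL(x_k',y_k,\lambda_k)v_k+o(1).
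\]
By \eqref{eq:rad}, the right-hand side tends to $\pm(a+m(b))$. The two signs
together give \eqref{eq:clarke}.

Since $(x_k^*)$ is bounded, \eqref{eq:der} and \eqref{eq:clarke} prove (i). For
(iii), let $x_k\to\bar x$ with $t_k:=\|x_k-\bar x\|>0$. Compactness of
$\nabla_xP$ implies that every subsequence contains a test sequence. The
function $m$ is finite and Lipschitz by \eqref{eq:mlip} and \eqref{eq:equal}.
So (i) gives $V'(\bar x;u_k)\to a+m(b)$ along that test sequence. Both
assertions now follow from \eqref{eq:der} and \eqref{eq:clarke}.
\end{proof}

We record two cases in which the parabolic limit needs no verification.

\begin{corollary}\label{cor:semi}
Let $X$ and $Y$ be Banach spaces, and let $\Lambda\subset\R^n$ be closed,
convex and semialgebraic. Assume {\rm(A)} and the hypotheses of
Proposition~\ref{prop:stab}{\rm(ii)}. Then $V$ is semismooth at $\bar x$,
estimate \eqref{eq:est} holds in every direction, and the expansions of
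Theorem~\ref{thm:main}{\rm(iii)} hold.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:par}(iii), Proposition~\ref{prop:stab}(ii) and
Theorem~\ref{thm:main} under (C1).
\end{proof}

This includes nonlinear, second-order cone, semidefinite and copositive
constraints. For the local value function, no compactness or existence
assumption is involved. The next corollary has the form that arises in optimal
control.

\begin{corollary}\label{cor:box}
Let $Y$ be $L^p$, with $1<p<\infty$, or $H_0^1$. Let $P(x,y)=(y,G(x,y))$ and
$\Lambda=U\times\Lambda_0$, where $U\subset Y$ is given by pointwise bounds and
$\Lambda_0\subset\R^n$ is a convex polyhedron. Assume {\rm(A)} and the
hypotheses of Proposition~\ref{prop:stab}{\rm(ii)}. Suppose that the quadratic
form $\nabla^2_{yy}L(\lambda)$ is weakly sequentially lower semicontinuous for
each $\lambda\in\M$. Then the conclusions of Corollary~\ref{cor:semi} hold, and
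\[
  V'(\bar x;\bar u)=\min_{h\in\mathcal C}\ \max_{\lambda\in\M}
  \big\{\nabla_xL(\lambda)\bar u+\tfrac12\nabla^2_{yy}L(\lambda)(h,h)\big\}.
\]
Each element of $\partial V(\bar x;\bar u)$ equals $\nabla_xL(\lambda)$, where
$\lambda$ attains the inner maximum at some minimizer $h$ and satisfies
$-\nabla^2_{yy}L(\lambda)h\in N(h;\mathcal C)$.
\end{corollary}

\begin{proof}
The set $C$ is polyhedric by (F2), so
$\Theta(h,w)=\delta_{\mathcal C}(h)+\sigma(w)$ by Theorem~\ref{thm:par}(ii).
Both $Q$ and $\nabla_xP$ take values in $\{0\}\times\R^n$. Apply
Theorem~\ref{thm:main} under (C2). The minimum is attained by Step~2 of its
proof.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:main}, suppose that $o(t_k)$-optimal
feasible points satisfy $(y_k-\bar y)/t_k\to\bar v$, as in directional
$V$-flatness. Then $V'(\bar x;\bar u)=\nabla_xf\,\bar u+\ip c{\bar v}$, so
$\bar v$ is a critical direction; compare \cite[Remark~3.19]{MY}. The equation
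in \eqref{eq:est} becomes $\ip\lambda{\nabla_xP\,\bar u+A\bar v}=0$. This is
the complementarity relation satisfied by the directional multipliers of
\cite{MY} when $\Lambda$ is convex. Estimate \eqref{eq:est} remains valid when
no such $\bar v$ exists.
\end{remark}

\subsection{Characterization of the Constraint Sets}

We now ask for which sets $\Lambda$ semismoothness holds without assuming a
parabolic limit. A continuous affine mapping $\Phi:H\to Z$ is
\emph{transversal} to $\Lambda$ if $0\in\operatorname{int}(\Phi(H)-\Lambda)$.

\begin{definition}
A \emph{$\Lambda$-program} is a problem of the form \eqref{eq:P} with a Hilbert
decision space and constraint set $\Lambda\times\R^n_-$ for some $n\ge0$,
together with a point $(\bar x,\bar y)$ at which (A), square-root stability,
and one of (C1), (C2) hold.
\end{definition}

\begin{theorem}\label{thm:char}
For a nonempty closed convex subset $\Lambda$ of a Banach space $Z$, the
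following statements are equivalent.
\begin{itemize}
\item[\rm(i)] For every Hilbert space $H$ and every transversal affine mapping
$\Phi:H\to Z$, the metric projection onto $\Phi^{-1}(\Lambda)$ is directionally
differentiable, in norm, at every point.
\item[\rm(ii)] The value function of every $\Lambda$-program is semismooth at
$\bar x$.
\item[\rm(iii)] The value function of every $\Lambda$-program with $X=\R$ and
quadratic growth is directionally differentiable at $\bar x$.
\end{itemize}
When they hold, every $\Lambda$-program satisfies \eqref{eq:est} in every
direction.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We first show that property (i) passes from $\Lambda$ to
$\Lambda\times\R_-$. Let $(\Phi,g)$ be transversal to $\Lambda\times\R_-$. Put
$G:=\Phi^{-1}(\Lambda)$ and $G':=G\cap\{g\le0\}$. Then $\Phi$ is transversal to
$\Lambda$, and $g(y_-)<0$ for some $y_-\in G$. If $g\le0$ on $G$, there is
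nothing to prove.

Otherwise, take $y_+\in G$ with $g(y_+)>0$. For small $z$, the estimate
\eqref{eq:roblin} at $y_\pm$ gives points $y_\pm'$ near $y_\pm$ with
$\Phi(y_\pm')-z\in\Lambda$. A convex combination of them lies in the hyperplane
$H_0:=\{g=0\}$. Hence $\Phi|_{H_0}$ is transversal, and
$\Pi_{G\cap H_0}=\Pi_{G\cap H_0}\circ\Pi_{H_0}$ is directionally
differentiable.

At every point, $\Pi_{G'}$ agrees with $\Pi_G$ or with $\Pi_{G\cap H_0}$. Near
a given point $\nu$, only those of the two mappings that agree with $\Pi_{G'}$
at $\nu$ can be selected. Thus
$(\Pi_{G'}(\nu+ra)-\Pi_{G'}(\nu))/r$ approaches a set of at most two points as
$r\downarrow0$. This quotient is continuous in $r>0$, so it converges.

By induction, $\Lambda\times\R^n_-$ has property (i) for all $n$. In a
$\Lambda$-program, each $C_w$ is a transversal affine preimage of such a set.
By (F1) and Theorem~\ref{thm:par}(i), the parabolic limit exists.
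Theorem~\ref{thm:main} gives (ii) and \eqref{eq:est}.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $G:=\Phi^{-1}(\Lambda)$ with $\Phi$ transversal, and
let $\nu\in H$. After a translation we may assume that $\Pi_G(\nu)=0$. Fix
$a\in H$ and a self-adjoint operator $W$ with $I\le W\le2I$, and put
$K:=4\|a\|^2+1$. Consider the following program in
$(y,s,\rho)\in H\times\R^2$:
\[
\begin{aligned}
  \min\quad&-\ip\nu y+\tfrac12\ip{W(y-sa)}{y-sa}+K\rho\\
  \text{s.t.}\quad&\Phi(y)\in\Lambda,\quad -s\le0,\quad
  s^2-x-\rho\le0,\quad x-s^2-\rho\le0 .
\end{aligned}
\]
On the feasible set, the objective is at least $\frac12\|y-sa\|^2+K\rho$, and
$\rho\ge|s^2-x|$. So the origin solves the problem at $\bar x=0$, with
quadratic growth. The feasible point $(0,0,|x|)$ has value $K|x|$. Every
feasible point with no larger value has norm $O(|x|^{1/2})$, which gives
square-root stability. Robinson's condition follows from transversality.
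Condition (C2) holds because the objective is convex and the constraints are
nonlinear only in $s$. Thus (iii) applies to this program.

For $s\ge0$, let
\[
  \phi(s):=\min_{y\in G}\big\{-\ip\nu y+\tfrac12\ip{W(y-sa)}{y-sa}\big\}.
\]
This function is convex and $0\le\phi(s)\le\|a\|^2s^2$. For $0\le s<s'$,
comparison with the slope on $[s',2s']$ gives
$0\le\phi(s')-\phi(s)\le4\|a\|^2(s'^2-s^2)$. Hence
\[
  V(r^2)=\min_{s\ge0}\{\phi(s)+K|s^2-r^2|\}=\phi(r).
\]
Let $D_r$ be defined by \eqref{eq:D} for $G$ and $\nu$. By (iii), the quantity
\[
  \mu_r(W,a):=\min_h\big\{D_r(h)+\tfrac12\ip{W(h-a)}{h-a}\big\}=\frac{V(r^2)}{r^2}
\]
converges as $r\downarrow0$, for all such $W$ and $a$.

We must deduce that $h_r:=\Pi_G(\nu+ra)/r$, the minimizer for $W=I$, converges
in norm. Note that $\|h_r\|\le\|a\|$. The Moreau envelope $\mu_r(I,\cdot)$ has
a $1$-Lipschitz gradient, which equals $a-h_r$ at $a$. So, for $v\in H$ and
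$\varepsilon>0$,
\[
  |\mu_r(I,a+\varepsilon v)-\mu_r(I,a)-\varepsilon\ip{a-h_r}{v}|
  \le\tfrac12\varepsilon^2\|v\|^2 .
\]
Since $\varepsilon$ is arbitrary, $\ip{h_r}{v}$ converges. Thus
$h_r\rightharpoonup h$ for some $h$.

Next let $R$ be an orthogonal projection and let $0<\varepsilon\le1$. We have
\[
  -\tfrac12\varepsilon^2\|h_r-a\|^2\le
  \mu_r(I+\varepsilon R,a)-\mu_r(I,a)-\tfrac\varepsilon2\|R(h_r-a)\|^2\le0 .
\]
The upper bound comes from testing with $h_r$. The lower bound follows from the
strong convexity of $D_r+\frac12\|\cdot-a\|^2$ and the tangent inequality for
the added term. As before, $\|R(h_r-a)\|^2$ converges. Hence $\|Re_r\|^2$
converges for every $R$, where $e_r:=h_r-h\rightharpoonup0$.

In particular, $\|e_r\|$ has a limit $\tau$. Suppose that $\tau>0$. By weak
convergence and Gram--Schmidt orthogonalization, there are $r_k\downarrow0$ and
an orthonormal sequence $(v_k)$ with $\|e_{r_k}-\tau v_k\|\to0$. Let $R$
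project onto the closed span of the vectors $v_{2k}$. Then $\|Re_{r_k}\|$ has
the two cluster points $\tau$ and $0$, a contradiction. So $h_r\to h$ in norm.
\end{proof}

Property (i) can fail already for a convex set in the plane, by Shapiro's
example \cite{Sh} with $\Phi$ the identity. The parabolic limit therefore
cannot be omitted from Theorem~\ref{thm:main}, even in finite dimensions.

\subsection{Sharpness of the Remaining Assumptions}

Consider quadratic programs of the form
\begin{equation}\label{eq:QP}
  \min_{(y,\rho)\in\ell^2\times\R}\ F(y)+K\rho\quad\text{s.t.}\quad
  y\in U,\quad -\rho\le x-g(y)\le\rho .
\end{equation}
Here $F$ is a continuous polynomial of degree two, $g$ is a continuous linear
functional, $U$ is given by coordinate bounds, and $K>0$. At every solution,
(A) holds, $Q=0$, and the parabolic limit exists by (F2) and
Theorem~\ref{thm:par}(ii). If the Hessian of $F$ is compact, (C2) holds as
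well.

We use the classical concave penalty for binary variables. Encoding digit
expansions in the coordinates of $\ell^2$ is the idea of Kupka's counterexample
to Sard's theorem \cite{Ku}. Realization theorems for finite-dimensional
bilevel programs appear in \cite{BLPV}.

\begin{example}\label{ex:cantor}
Let $\omega_j:=2\cdot3^{-j}$, let $a_j\ge\sqrt{\omega_j}$, and write
$\xi_j:=y_j/a_j$. In \eqref{eq:QP} take $K=1$ and
\[
  U=\{y\mid0\le\xi_j\le1\text{ for all }j\},\quad
  g(y)=\sum_{j\ge1}\omega_j\xi_j,\quad
  F(y)=2\sum_{j\ge1}\omega_j\xi_j(1-\xi_j).
\]
Since $2\xi(1-\xi)\ge\min\{\xi,1-\xi\}$ on $[0,1]$, rounding each $\xi_j$
changes $g$ by at most $F(y)$. For the two choices of $(a_j)$ below, $U$ is
compact and contains all binary points. Hence $V(x)$ is the distance from $x$
to the middle-thirds Cantor set. In particular, $V(3^{-j})=0$ and
$V(3^{-j}/2)=3^{-j}/6$, so $V'(0;1)$ does not exist. For each $x$ there is a
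binary solution with $g(y)\le2|x|$ and $\rho\le|x|$.
\begin{itemize}
\item[\rm(a)] If $a_j^2=\omega_j$, this solution satisfies $\|y\|^2\le2|x|$, so
the problem is square-root stable at the origin. The Hessian of $F$ is $-4I$.
Of the hypotheses of Theorem~\ref{thm:main} under (C2), only weak lower
semicontinuity fails.
\item[\rm(b)] If $a_j^2=j\omega_j$, the Hessian is compact and (C2) holds. The
solution satisfies $\|y\|^2=O(|x|\log(1/|x|))$. So the rate in \eqref{eq:H}
cannot be weakened by a logarithmic factor.
\end{itemize}
\end{example}

If no rate is imposed, the other assumptions give no regularity beyond
Lipschitz continuity.

\begin{theorem}\label{thm:univ}
For every Lipschit function $\varphi:[0,1]\to\R$ there is a program
\eqref{eq:QP} with a Hilbert--Schmidt Hessian such that $V=\varphi$ on $[0,1]$.
Moreover, a single compact set meets $S(x)$ for all $x\in[0,1]$.
\end{theorem}

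\begin{proof}
By scaling the objective, we may assume that $\varphi$ is $1$-Lipschitz and
take $K=1$. Index the coordinates of $\ell^2$ by the integers $i\ge1$ and by
the binary words $s\in\{0,1\}^j$, $j\ge1$. Put $\xi_i:=iy_i$ and
$\zeta_s:=jy_s$, and let $U$ be given by $0\le\xi_i,\zeta_s\le1$. For a word
$s$ of length $j$, let $s^-$ be $s$ without its last letter, and set
\begin{gather*}
  x_s:=\sum_{i\le j}s_i2^{-i},\qquad
  \gamma_s:=2^{-j}-\varphi(x_s)+\varphi(x_{s^-})\in[0,2^{1-j}],\\
  H_s(\xi):=\sum_{i\le j}\big(s_i(1-\xi_i)+(1-s_i)\xi_i\big),
\end{gather*}
with $x_\emptyset:=0$. Define $g(y):=\sum_i2^{-i}\xi_i$ and
\[
  F(y):=\varphi(0)+1+\sum_s\gamma_s\zeta_s\big(H_s(\xi)-1\big)
  +10\sum_i2^{-i}\xi_i(1-\xi_i).
\]
The words of length $j$ contribute $O(j2^j)$ linear and quadratic monomials in
$y$, with coefficients of size $O(j^22^{-j})$. So the coefficients of $F$ and
$g$ are square summable. Thus $F$ and $g$ are continuous, and the Hessian of
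$F$ is Hilbert--Schmidt.

Let $y\in U$. Round each $\xi_i$ to a nearest $\hat\xi_i\in\{0,1\}$, and put
\[
  \varepsilon_i:=|\xi_i-\hat\xi_i|,\quad E:=\sum_i2^{-i}\varepsilon_i,\quad
  \hat x:=\sum_i2^{-i}\hat\xi_i,\quad \hat s_j:=(\hat\xi_1,\dots,\hat\xi_j).
\]
For words of length $j$, the numbers $\pi_s:=\prod_{i\le j}(1-|\xi_i-s_i|)$ sum
to one and satisfy $\pi_s\ge\max\{0,1-H_s(\xi)\}$. Hence
\[
  \sum_{|s|=j}\gamma_s\zeta_s\big(H_s(\xi)-1\big)\ge-\sum_{|s|=j}\gamma_s\pi_s
  \ge-\gamma_{\hat s_j}-2^{1-j}\sum_{i\le j}\varepsilon_i .
\]
Now sum over $j$. We have $\sum_j\gamma_{\hat s_j}=1-\varphi(\hat x)+\varphi(0)$,
and the error terms add up to $4E$. The last term of $F$ is at least $5E$.
Since $|g(y)-\hat x|\le E$, we conclude that
\[
  F(y)\ge\varphi(\hat x)+E\ge\varphi(g(y)).
\]
Therefore $V(x)\ge\varphi(x)$ for $x\in[0,1]$.

For equality, let $\xi$ be a binary expansion of $x$, and let $\rho=0$. Let
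$\zeta_s=1$ if $s$ is an initial segment of $\xi$, and $\zeta_s=0$ otherwise.
The resulting point lies in $\ell^2$, and it satisfies $g(y)=x$ and
$F(y)=\varphi(x)$. These points form a continuous image of
$\{0,1\}^{\mathbb N}$, which is compact.
\end{proof}

In particular, Robinson's condition, polyhedricity, a compact Hessian and
restricted inf-compactness together do not imply directional differentiability
of $V$, even for quadratic programs.

\begin{thebibliography}{99}

\bibitem{At} H.~Attouch, \emph{Variational Convergence for Functions and
Operators}, Pitman, Boston, 1984.

\bibitem{BY1} K.~Bai and J.~J.~Ye, Directional necessary optimality conditions
for bilevel programs, \emph{Math. Oper. Res.} 47 (2022), 1169--1191.

\bibitem{BY2} K.~Bai and J.~J.~Ye, Directional subdifferential of the value
function, arXiv:2211.12597.

\bibitem{BY3} K.~Bai and J.~J.~Ye, Directional derivative of the value function
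for parametric set-constrained optimization problems, arXiv:2311.03604.

\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~Lewis, Tame functions are
semismooth, \emph{Math. Program.} 117 (2009), 5--19.

\bibitem{BLPV} J.~Bolte, Q.-T.~Le, E.~Pauwels and S.~Vaiter, Geometric and
computational hardness of bilevel programming, arXiv:2407.12372.

\bibitem{BPT} J.~Bolte, E.~Pauwels and C.~Traor\'e, The adjoint state method
for parametric definable optimization without smoothness or uniqueness,
arXiv:2603.26503.

\bibitem{BC} J.~F.~Bonnans and R.~Cominetti, Perturbed optimization in Banach
spaces II: a theory based on a strong directional constraint qualification,
\emph{SIAM J. Control Optim.} 34 (1996), 1172--1189.

\bibitem{BCS} J.~F.~Bonnans, R.~Cominetti and A.~Shapiro, Sensitivity analysis
of optimization problems under second order regular constraints,
\emph{Math. Oper. Res.} 23 (1998), 806--831.

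\bibitem{BS} J.~F.~Bonnans and A.~Shapiro, \emph{Perturbation Analysis of
Optimization Problems}, Springer, New York, 2000.

\bibitem{Cl} F.~H.~Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley,
New York, 1983.

\bibitem{Do} C.~N.~Do, Generalized second-order derivatives of convex functions
in reflexive Banach spaces, \emph{Trans. Amer. Math. Soc.} 334 (1992),
281--301.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{GJ} J.~Gauvin and R.~Janin, Directional behaviour of optimal solutions
in nonlinear mathematical programming, \emph{Math. Oper. Res.} 13 (1988),
629--649.

\bibitem{Gf} H.~Gfrerer, On directional metric regularity, subregularity and
optimality conditions for nonsmooth mathematical programs,
\emph{Set-Valued Var. Anal.} 21 (2013), 151--176.

\bibitem{GM} I.~Ginchev and B.~S.~Mordukhovich, On directionally dependent
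subdifferentials, \emph{C. R. Acad. Bulgare Sci.} 64 (2011), 497--508.

\bibitem{Ha} A.~Haraux, How to differentiate the projection on a convex set in
Hilbert space. Some applications to variational inequalities,
\emph{J. Math. Soc. Japan} 29 (1977), 615--631.

\bibitem{Ku} I.~Kupka, Counterexample to the Morse--Sard theorem in the case of
infinite-dimensional manifolds, \emph{Proc. Amer. Math. Soc.} 16 (1965),
954--957.

\bibitem{MY} W.~Mao and J.~J.~Ye, Directional subdifferentials of the value
function in Asplund spaces, arXiv:2608.20241.

\bibitem{Mi} R.~Mifflin, Semismooth and semiconvex functions in constrained
optimization, \emph{SIAM J. Control Optim.} 15 (1977), 959--972.

\bibitem{Mg} F.~Mignot, Contr\^ole dans les in\'equations variationelles
elliptiques, \emph{J. Funct. Anal.} 22 (1976), 130--185.

\bibitem{Sh} A.~Shapiro, Directionally nondifferentiable metric projection,
\emph{J. Optim. Theory Appl.} 81 (1994), 203--204.

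\bibitem{Wa} G.~Wachsmuth, A guided tour of polyhedric sets,
\emph{J. Convex Anal.} 26 (2019), 153--188.

\end{thebibliography}
\end{document}
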